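# Sampling Diracs and piecewise polynomials: a proof by long division

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a real periodic stream of $K$ Diracs, keep its harmonics $-K,\dots,K$, and record at least $2K+1$ exact uniform samples per period. Vetterli, Marziliano and Blu proved that the stream can be reconstructed. They proved the same for zero-mean piecewise polynomials with $K$ pieces of degree $R$, using a differentiated kernel and, in general, $K(R+1)$ in place of $K$.

We give a proof in which, after one discrete Fourier transform, the reconstruction follows from a single identity obtained by two long divisions. It covers discrete and continuous time together and uses no rank computation, Vandermonde system or root finding. The underlying fact about linear recurrences is classical. Our contribution is the shorter derivation.

Followed by a partial fraction expansion, the same identity recovers a finite stream of $K$ Diracs from $2K$ consecutive Gaussian samples, or from $2K$ consecutive sinc samples provided no Dirac lies on an unsampled grid point.

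**Index Terms:** Sampling, finite rate of innovation, piecewise polynomials, annihilating filters, Euclidean division.

## I. Introduction

A sampling device with kernel $\varphi$ and step $T$ turns a signal $x$ into the numbers

$$y_l=\langle x,\varphi(\cdot-lT)\rangle. \tag{1}$$

For bandlimited signals, the classical sampling theorem [12] inverts this map by an explicit formula. Vetterli, Marziliano and Blu [13] showed that it can also be inverted for streams of Diracs and piecewise polynomials, which have infinite bandwidth but finitely many parameters per unit of time. Their main result is the sampling theorem for periodic signals [13, Propositions 1–2, Theorems 1–2]. It asserts both that the samples determine the signal and that the signal can be computed from them.

The usual proof follows Prony [11]. It computes a filter from a linear system and then has three questions to answer:

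1. Why do the zeros of this filter contain the locations of the Diracs?
2. Why are the weights determined once the locations are known?
3. What changes when derivatives of Diracs occur?

The first two are each settled by the nonsingularity of a Vandermonde matrix, as in the short proofs of Foucart and Rauhut [7, Theorem 2.15] and of Diederichs, Kolountzakis and Papageorgiou [3, Theorem 2]. The third calls for confluent Vandermonde matrices, or for generating functions and Padé approximation [1], [5].

Our proof of the periodic theorem raises none of these questions. Let $H$ be the computed filter and $Q$ the true, unknown one. Divide an arbitrary polynomial $f$ by $H$, and divide the quotient by $Q$:

$$f=r+Hs+HQg. \tag{2}$$

When paired with the signal, the last term vanishes because it contains $Q$. The middle term vanishes by the equations that define $H$. The first term has low degree, so the samples give its value.

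The closest earlier argument comes from coding theory. Massey [9, Theorem 1] showed that two linear recurrences of lengths $L$ and $L'$ that agree on $L+L'$ terms agree on the next one. Blahut [2] calls this the agreement theorem. It justifies recursive extension of a spectrum, a technique mentioned in [13, Section III-A] as a numerical alternative to root finding. Lemma 1 below is a form of this classical fact. We also borrow the description of a recurrent sequence as a linear functional on polynomials [8], [10], the evaluation of its terms through remainders of monomials [6], and the extraction of moments from functions reproduced by the kernel [4].

We claim a simplification only, and its size depends on the comparison. Relative to the Vandermonde and Padé proofs, identity (2) removes the three steps above. Relative to a proof through the agreement theorem the gain is modest: one identity replaces an exchange of double sums and an induction, and an identity this elementary may well have been noticed before. If only uniqueness for plain Diracs is wanted, one can subtract two candidates and use one Vandermonde matrix (see [3, Section 3.2]). We do not claim to shorten that argument, but it gives no reconstruction formula.

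Section II contains the definitions and the division lemma. Section III completes the proof of the periodic theorem. Section IV treats finite length signals with the sinc and Gaussian kernels. The Appendix explains how to list locations and weights, and is not needed for the proofs in Section III.

## II. Signals with finite rate of innovation

As in [13], signals are real and samples are exact. The pairing $\langle x,f\rangle$ is the sum or integral of $xf$, without conjugation. It is taken over one period for periodic signals and over the line otherwise. Continuous-time derivatives are taken in the sense of distributions.

**Definition 1.** Let $L\ge1$. A *stream of order at most $L$* is a signal

$$x(t)=\sum_k\sum_{j=0}^{d_k-1}c_{kj}\,\delta^{(j)}(t-t_k),\qquad \sum_k d_k\le L, \tag{3}$$

with distinct locations $t_k$. For a periodic stream, (3) describes one period. In discrete time, $\delta$ is the Kronecker delta and every $d_k$ equals $1$.

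Thus $K$ weighted Diracs form a stream of order at most $K$.

**Definition 2.** Let $\omega$ and $u$ be complex functions of time, smooth if time is continuous and periodic if $x$ is. The *moment functional* of $x$ is

$$\lambda(f)=\langle x,\ \omega\,f(u)\rangle,\qquad f\in\mathbb C[z].$$

Its *moments* are $\mu_n=\lambda(z^n)$, $n\ge0$.

We write $f\bmod H$ for the remainder of $f$ on division by $H$.

**Lemma 1.** *Let $\lambda$ be a moment functional of a stream of order at most $L$. The linear system*

$$\lambda(z^jH)=0,\qquad j=0,\dots,L-1, \tag{4}$$

*has a nonzero solution $H$ of degree at most $L$. For every such solution and every polynomial $f$,*

$$\lambda(f)=\lambda(f\bmod H). \tag{5}$$

*Proof:* Put $Q(z)=\prod_k(z-u(t_k))^{d_k}$, so that $\deg Q\le L$. The function $Q(u)$ vanishes to order at least $d_k$ at $t_k$. Hence $\lambda$ vanishes on all multiples of $Q$, and in particular $Q$ solves (4).

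Let $H$ be any nonzero solution of degree at most $L$. Divide $f$ by $H$ and the quotient by $Q$, to get

$$f=r+Hs+HQg,\qquad r=f\bmod H,\quad \deg s<L.$$

Then $\lambda(Hs)=0$ by (4), and $\lambda(HQg)=0$. ∎

The system (4) and the right side of (5) involve only $\mu_0,\dots,\mu_{2L-1}$. The lemma therefore computes all moments from the first $2L$.

Note that the proof does not use the nonsingularity of a Vandermonde matrix in disguise. For monic $Q$ and $H$, its second paragraph is valid over any commutative ring, where a Vandermonde matrix with distinct nodes can have a nonzero kernel.

## III. Periodic signals with finite rate of innovation

Let $\tau$ be the period and let $S=\tau/T$, an integer, be the number of samples per period. In discrete time $\tau$ and $T$ are integers, called $N$ and $M$ in [13]. Set

$$u(t)=e^{i2\pi t/\tau},\qquad z_l=u(lT)=e^{i2\pi l/S}.$$

A periodic signal is the sum of its Fourier series,

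$$x=\frac1\tau\sum_m\langle x,u^m\rangle\,u^{-m}. \tag{6}$$

Here $m$ runs over $0,\dots,\tau-1$ in discrete time. In continuous time it runs over $\mathbb Z$, and the series converges as a distribution. Since $x$ is real, $\langle x,u^{-m}\rangle$ is the conjugate of $\langle x,u^m\rangle$. To reconstruct $x$ it is thus enough to find $\langle x,u^m\rangle$ for $m\ge0$.

### A. Streams of Diracs

Up to a constant factor, the periodic sinc kernel of bandwidth $[-L,L]$ is

$$\varphi_L=\sum_{m=-L}^{L}u^m.$$

Its samples carry the low Fourier coefficients, and Lemma 1 supplies the others.

**Proposition 1.** *Let $x$ be a real periodic stream of order at most $L$, in discrete or continuous time. Let $S\ge2L+1$ and $y_l=\langle x,\varphi_L(\cdot-lT)\rangle$ for $l=0,\dots,S-1$. The linear system*

$$\sum_{l=0}^{S-1}y_l\,z_l^{\,j-L}H(z_l)=0,\qquad j=0,\dots,L-1, \tag{7}$$

*has a nonzero solution $H$ of degree at most $L$. With any such solution, $x$ is recovered from*

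$$\langle x,u^m\rangle=\frac1S\sum_{l=0}^{S-1}y_l\,z_l^{-L}\,r_m(z_l),\qquad r_m=z^{m+L}\bmod H,\quad m\ge0. \tag{8}$$

*Proof:* Expanding the kernel gives $y_l=\sum_{|m|\le L}\langle x,u^m\rangle z_l^{-m}$. These indices $m$ are distinct modulo $S$, so discrete Fourier inversion gives $\langle x,u^m\rangle=S^{-1}\sum_l y_lz_l^m$ for $|m|\le L$. With $\omega=u^{-L}$, this says

$$\lambda(f)=\frac1S\sum_{l=0}^{S-1}y_l\,z_l^{-L}f(z_l)\qquad\text{whenever }\deg f\le2L.$$

Hence (7) is the system (4), and (8) is (5) for $f=z^{m+L}$. ∎

Taking $L=K$ gives Propositions 1 and 2 of [13]. Only an upper bound on the number of Diracs is needed, and derivatives of Diracs are included.

### B. Piecewise polynomials of degree R

A periodic signal has *$K$ pieces of degree at most $R$* if the time axis splits periodically into intervals, $K$ per period, on each of which the signal agrees with a polynomial of degree at most $R$.

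In discrete time let $Df[n]=f[n]-f[n-1]$ and $D^*x[n]=x[n]-x[n+1]$. In continuous time let $D=d/dt$ and $D^*=-D$. In both cases

$$\langle x,Df\rangle=\langle D^*x,f\rangle,\qquad Du^m=\gamma_m u^m, \tag{9}$$

where $\gamma_m=1-e^{-i2\pi m/\tau}$ in discrete time and $\gamma_m=i2\pi m/\tau$ in continuous time.

Up to a constant factor, the differentiated sinc kernel of [13] is $\psi=D^{R+1}\varphi_L$. As in that paper, we move the derivatives from the kernel to the signal.

**Theorem 1.** *Let $x$ be a real, zero-mean, periodic signal, in discrete or continuous time, with $K$ pieces of degree at most $R$. Let $L$ be an integer such that either*

- *(a) $L\ge K(R+1)$; or*
- *(b) $L\ge K$, time is continuous, and $x\in\mathcal C^{R-1}(\mathbb R)$ (no smoothness is required when $R=0$).*

*If $S\ge2L+1$, then $x$ is recovered from the samples $y_l=\langle x,\psi(\cdot-lT)\rangle$, $l=0,\dots,S-1$. Explicitly, (7) has a nonzero solution $H$ of degree at most $L$, and for any such solution*

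$$\langle x,u^m\rangle=\frac1{S\,\gamma_m^{R+1}}\sum_{l=0}^{S-1}y_l\,z_l^{-L}\,r_m(z_l),\qquad r_m=z^{m+L}\bmod H. \tag{10}$$

*This holds for $1\le m<\tau$ in discrete time and for all $m\ge1$ in continuous time.*

*Proof:* Put $w=(D^*)^{R+1}x$. We check that $w$ is a stream of order at most $L$ and then apply Proposition 1.

1. In discrete time, $w[n]=0$ whenever $n,\dots,n+R+1$ lie in one piece. Each boundary between pieces is crossed by $R+1$ such windows, so $w$ has at most $K(R+1)$ nonzero values per period.

   In continuous time, let $J_{k,p}$ be the jump of the $p$th derivative of $x$ at the breakpoint $t_k$. On one period,
   $$x^{(R+1)}=\sum_k\sum_{j=0}^{R}J_{k,R-j}\,\delta^{(j)}(t-t_k),$$
   which has order at most $K(R+1)$. In case (b) only the terms with $j=0$ remain, and the order is at most $K$.

2. By (9), $y_l=\langle w,\varphi_L(\cdot-lT)\rangle$ and $\langle w,u^m\rangle=\gamma_m^{R+1}\langle x,u^m\rangle$. Since $\gamma_m\ne0$ in the stated range, (8) applied to $w$ gives (10). The remaining coefficient $\langle x,1\rangle$ is zero by hypothesis. ∎

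In discrete time, case (a) with $L=K(R+1)$ is Theorem 1 of [13]. Case (b) with $L=K$ is Theorem 2 of [13]. In continuous time, case (a) is the extension stated after that theorem. The kernels and sample counts are the same as there, so the main result is now proved.

**Algorithm 1:** Periodic piecewise polynomial sampled with the differentiated sinc kernel.

1. Find any nonzero solution $H$ of (7) with $\deg H\le L$.
2. Compute $r_0=z^L\bmod H$ and $r_{m+1}=(z\,r_m)\bmod H$.
3. Obtain the Fourier coefficients from (10) and the signal from (6).

In discrete time this is a finite computation. In continuous time it produces the Fourier series term by term. If a finite description is preferred, the Appendix, applied to $w$, gives the breakpoints and jumps from the same $H$.

As an example, take the discrete square wave of period $10$ that equals $1$ at $n=1,\dots,5$ and $-1$ at $n=6,\dots,10$. Here $K=L=2$, $R=0$, and five samples suffice. They give the moments $(\mu_0,\dots,\mu_3)=(0,-4,0,-4)$ of $w$, so $H=z^2-1$. The remainder $r_m$ is $1$ for even $m$ and $z$ for odd $m$. Hence $\langle x,u^m\rangle$ is $0$ for even $m$ and $-4/(1-e^{-i\pi m/5})$ for odd $m$, as direct summation confirms.

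## IV. Finite length signals with finite rate of innovation

For a stream on the line, we look for $\omega$ and $u$ such that the samples give $2L$ moments. Proposition 2 in the Appendix then recovers the stream, provided its locations lie in a known set on which $u$ is injective and $\omega u'$ does not vanish.

### A. Sinc sampling kernel

Write $\operatorname{sinc}(v)=\sin(\pi v)/(\pi v)$. For $S$ samples, choose

$$u=\frac tT,\qquad P(z)=z(1-z)(2-z)\cdots(S-1-z),\qquad \omega=\frac{(S-1)!\,\sin\pi u}{\pi P(u)}. \tag{11}$$

The simple zeros of $P$ cancel simple zeros of the sine. Thus $\omega$ extends smoothly to the line and vanishes exactly on the unsampled grid points

$$E=\{nT:\ n\in\mathbb Z,\ n\notin\{0,\dots,S-1\}\}.$$

**Theorem 2.** *Let $x$ be a stream of order at most $L$ on the line, with no location in $E$. If $S\ge2L$, then $x$ is recovered from the samples $y_n=\langle x,\operatorname{sinc}(t/T-n)\rangle$, $n=0,\dots,S-1$.*

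*Proof:* For $\deg f<S$, Lagrange interpolation at $0,\dots,S-1$ gives

$$\frac{f(z)}{P(z)}=\sum_{n=0}^{S-1}\frac{f(n)}{P'(n)(z-n)},\qquad P'(n)=(-1)^n\,n!\,(S-1-n)!.$$

Set $z=u$, multiply by $(S-1)!\sin(\pi u)/\pi$, and use $\sin\pi u=(-1)^n\sin\pi(u-n)$. We obtain a finite instance of the classical cardinal series,

$$\omega f(u)=\sum_{n=0}^{S-1}\binom{S-1}{n}f(n)\operatorname{sinc}(u-n),$$

which holds on the whole line by continuity. Pairing it with $x$ gives

$$\lambda(f)=\sum_{n=0}^{S-1}\binom{S-1}{n}f(n)\,y_n,\qquad \deg f<S. \tag{12}$$

So $\mu_0,\dots,\mu_{2L-1}$ are known, and Proposition 2 applies with $\Omega=\mathbb R\setminus E$. ∎

Theorem 3 of [13] assumes two rank conditions, [C1] and [C2]. A location in $E$ makes a column of the matrix in [C2] zero. Thus [C2] implies our hypothesis, and Theorem 2 contains that result. The hypothesis cannot be dropped, because a Dirac in $E$ contributes nothing to any sample.

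### B. Gaussian sampling kernel

Let $g_\sigma(v)=e^{-v^2/(2\sigma^2)}$ with $\sigma>0$. The change of variables in the next proof is that of [13, Theorem 4], which is the case of plain Diracs.

**Theorem 3.** *Let $x$ be a stream of order at most $L$ on the line. If $S\ge2L$, then $x$ is recovered from the samples $y_n=\langle x,g_\sigma(t/T-n)\rangle$, $n=0,\dots,S-1$.*

*Proof:* Take $\omega=g_\sigma(t/T)$ and $u=e^{t/(\sigma^2T)}$. Expanding the square gives $g_\sigma(t/T-n)=g_\sigma(n)\,\omega u^n$. Hence $\mu_n=y_n/g_\sigma(n)$ for $n<S$, and Proposition 2 applies with $\Omega=\mathbb R$. ∎

**Corollary 1.** *Let $x$ be a compactly supported piecewise polynomial of degree at most $R$ with $K$ breakpoints, counting the ends of its support. Replace the kernel in Theorem 2 or 3 by its $(R+1)$th derivative. Then $x$ is recovered from $S\ge2K(R+1)$ samples, provided in the sinc case that no breakpoint lies in $E$.*

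*Proof:* Up to the factor $(-T)^{R+1}$, these are the samples of $x^{(R+1)}$ with the original kernel. This derivative is a stream of order at most $K(R+1)$, so Theorem 2 or 3 recovers it. Integrating $R+1$ times from $-\infty$ gives $x$. ∎

## V. Conclusion

- The sampling theorem for real periodic streams of Diracs follows from one discrete Fourier transform and identity (2). Summation or integration by parts extends it to zero-mean piecewise polynomials.
- The proof gives the reconstruction formulas (8) and (10), valid for every nonzero solution of (7) of degree at most $L$.
- With partial fractions, the same lemma gives the finite length theorems. For the sinc kernel, the two rank conditions of [13] are replaced by the exclusion of unsampled grid points.
- We have not treated noise or numerical conditioning, nor the local spline schemes and applications of [13, Sections VI–VII].

## Appendix: Locations and weights

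The parameters of a stream can be read from the classical rational generating function of its moments [1], [5].

**Proposition 2.** *Let $\Omega$ be a known subset of the line, or of one period, on which $u$ is injective and $\omega u'$ does not vanish. A continuous-time stream of order at most $L$ with locations in $\Omega$ is recovered from $\mu_0,\dots,\mu_{2L-1}$.*

*Proof:* Put $u_k=u(t_k)$. By the product and chain rules,

$$\lambda(f)=\sum_k\sum_{j<d_k}a_{kj}\,f^{(j)}(u_k).$$

For each $k$, the vector $(a_{kj})_j$ is obtained from $(c_{kj})_j$ by a triangular matrix determined by $t_k$. Its diagonal entries are $(-1)^j\omega(t_k)u'(t_k)^j$, which are nonzero. Differentiating the geometric series gives, for large $|z|$,

$$F(z):=\sum_{n\ge0}\mu_nz^{-n-1}=\sum_k\sum_{j<d_k}\frac{j!\,a_{kj}}{(z-u_k)^{j+1}}. \tag{13}$$

Let $H=\sum_{p=0}^Lh_pz^p$ be any nonzero solution of (4). For $n\ge0$, the coefficient of $z^{-n-1}$ in $HF$ is $\lambda(z^nH)$, which is zero by (5). Therefore

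$$F(z)=\frac1{H(z)}\sum_{p=1}^{L}h_p\sum_{n=0}^{p-1}\mu_nz^{p-n-1}, \tag{14}$$

and the right side is known. The $u_k$ are distinct, so the partial fraction expansion of (14) is (13). It gives the $u_k$ of all locations that carry a nonzero weight, together with the $a_{kj}$. Inverting $u$ on $\Omega$ gives the $t_k$, and back substitution gives the $c_{kj}$. ∎

For plain Diracs, the weight at $t_k$ is the residue of (14) at $u_k$, divided by $\omega(t_k)$.
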